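\documentclass[onecolumn]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Learning B\'ezier Simplices from Noisy Unlabeled Samples\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'ezier simplices describe the Pareto front of a problem with $M$ objectives by polynomially many control points.
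They have been fitted to noisy, unlabeled samples by approximate Bayesian computation, but without a guarantee that the front is recovered.
In this paper, we give an algorithm that recovers all control points from $n$ such samples at the rate $n^{-1/2}$, with sample size and running time polynomial in $M$ and in the noise level.
For every fixed degree and all large $M$, it applies to every well-conditioned B\'ezier simplex that satisfies a rigidity condition.
The ambient dimension may be as small as the dimension of the simplex, and no low-rank structure is assumed.
We prove that rigidity holds for strongly convex quadratic fronts, and in every degree after a small random displacement of the vertices.
We also prove that the rate $n^{-1/2}$ is impossible if rigidity is dropped.
\end{abstract}

\section{Introduction}
A multi-objective optimization problem has the form
\[
    \text{minimize } f(x)=(f_1(x),\dots,f_M(x))\quad\text{subject to } x\in X .
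\]
The feasible points that cannot be improved in one objective without a loss in another form the \emph{Pareto set}, and their image under $f$ is the \emph{Pareto front}.
For many problems, including strongly convex ones under a rank condition \citep{Hamada2020}, both are curved simplices of dimension $M-1$.
Kobayashi et al.~\citep{Kobayashi2019} proposed to describe them by a \emph{B\'ezier simplex}, a polynomial image of the standard simplex.
For a fixed degree $D$ it has $O(M^D)$ control points, which suggests that a front can be learned at a cost polynomial in the number of objectives.

The obstacle is the data.
A solver returns points that are only near the front, and it need not tell which parameter in the simplex belongs to which point.
Tanaka, Sannai, Kobayashi and Hamada~\citep{Tanaka2021} addressed this by treating the parameter as a uniformly distributed latent variable.
They fitted the resulting generative model by approximate Bayesian computation with the Wasserstein distance (WABC), and found it more robust than least squares.
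Their theorems concern a fixed data set and a vanishing threshold.
They do not say whether the front is recovered, or how the cost of recovering it grows with $M$.
Their paper ends by asking for a faster method, and for one that works through the skeleton of the simplex.

In this paper, we show that their model can be learned from noisy samples in polynomial time when $M$ is large.
This requires extrapolation.
A uniform parameter satisfies $t_i\ge 1/2$ with probability $2^{-(M-1)}$, so a sample of polynomial size stays far from the vertices and the other low-dimensional faces, which are the faces that carry the control points.
However, the sample does come close to every facet.
We learn equations of the facets from moments, and then reconstruct the skeleton from these equations.
The results are organized as follows:
\begin{itemize}
    \item In Section~\ref{sec:fitting}, we describe the moment fitting algorithm (Algorithm~\ref{alg}).
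    \item In Section~\ref{sec:convergence}, we state that it recovers every regular and rigid B\'ezier simplex at the rate $n^{-1/2}$ in polynomial time (Theorem~\ref{th:main}).
    \item In Section~\ref{sec:examples}, we verify rigidity for two classes of simplices (Theorem~\ref{th:rigid}) and give lower bounds (Theorem~\ref{th:lower}).
\end{itemize}

\section{B\'ezier Simplex Fitting}\label{sec:fitting}
This section fixes the model, reviews the methods available for it, and introduces the new algorithm.

\subsection{B\'ezier simplex}
Let $\Delta=\{t\in\R^M: t_i\ge0,\ \sum_i t_i=1\}$, let $\cA$ be its affine hull, and let $H=\{z\in\R^M:\sum_i z_i=0\}$.
We write $e_i$ for the vertices, $c=(1/M,\dots,1/M)$ for the barycenter, $a_i=e_i-c$, and $z=t-c$.
The facet $\{t\in\Delta:t_i=0\}$ is denoted by $F_i$, and
\[
    \pi_i t=t-\tfrac{M}{M-1}\,t_i a_i
\]
is the orthogonal projection onto its affine hull.
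A B\'ezier simplex of degree $D$ in $\R^N$ is a map
\[
    b(t)=\sum_{\bd\in\N^M,\ d_1+\dots+d_M=D}\binom{D}{\bd}\,t_1^{d_1}\cdots t_M^{d_M}\,\bp_\bd ,\qquad \bp_\bd\in\R^N .
\]
Every polynomial map $\cA\to\R^N$ of degree at most $D$ has exactly one such representation.
Pareto fronts correspond to $N=M$.
We put $\|b\|_\cp=\max_\bd|\bp_\bd|$, where $|\cdot|$ is the Euclidean norm.
For complex $t$ we have $|b(t)|\le\|b\|_\cp|t|_1^D$, where $|\cdot|_1$ is the $\ell_1$ norm.

We observe $n$ independent points
\begin{equation}\label{model}
    x^{(k)}=b(t^{(k)})+\varepsilon^{(k)},\qquad t^{(k)}\text{ uniform on }\Delta,\qquad \varepsilon^{(k)}\sim N(0,\Sigma).
\end{equation}
The noise is independent of the parameters $t^{(k)}$, which are not observed.
The covariance $\Sigma$ is known and satisfies $\Sigma\preceq\sigma^2I$.
Relabeling the vertices does not change the law of the data.
We therefore let $\dist(\hat b,b)$ be the minimum of $\|\hat b-b\|_\cp$ over all relabelings of $b$.
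It bounds the Hausdorff distance between $\hat b(\Delta)$ and $b(\Delta)$, and between all corresponding faces.

\subsection{Known methods}

\paragraph{Regression and WABC.}
If the parameters $t^{(k)}$ are observed, fitting is linear regression, and its asymptotic risk is computed in \citep{Tanaka2020}.
Otherwise, the all-at-once method of \citep{Kobayashi2019} alternates between the parameters and the control points.
The inductive skeleton method of the same paper fits the low-dimensional faces in turn, and needs samples from each of them.
The WABC method of \citep{Tanaka2021} simulates from \eqref{model} without the noise, and accepts the control points when the simulated sample is close to the data.

\paragraph{Moment methods.}
For $D=1$, Anderson, Goyal and Rademacher~\citep{Anderson2013} learn a simplex from noiseless samples in polynomial time through its third moments, and Saberi et al.~\citep{Saberi2025} bound the sample size under noise.
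For $D\ge2$, the closest result is that of Chen, Li, Li and Zhang~\citep{Chen2022}, who learn randomly perturbed homogeneous polynomial maps of a rotation-invariant latent vector.
With $M$ latent variables, they need at least of the order of $M^2$ outputs for quadratic maps.
In higher degree they need odd degree, coordinates of bounded tensor rank, and more outputs.
Moments have also been used to estimate noisy curves \citep{Lo2024} and the equations of algebraic sets \citep{Gonzalez2025}.

\paragraph{Drawbacks.}
None of these results recovers a curved front from \eqref{model} at a polynomial cost.
The all-at-once method and WABC have no recovery guarantee, and a front has only $M$ outputs.
Its implicit equation can have degree $D^{M-1}$, and does not locate its boundary.
If the polynomial structure is ignored, manifold estimation under Gaussian noise converges only logarithmically in $n$ \citep{Genovese2012}.

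\subsection{Moment fitting}
We write $\nabla^j$ for the $j$-th derivative, and $|\cdot|$ also for the operator norm of a multilinear map.
Derivatives in $t$ are taken along $H$.
The Taylor polynomial of order $k$ is denoted by $T_k$.
It is taken at $c$ for functions of $t$, and at the origin for all other functions.
Fix integers $D\ge2$ and $\kappa\ge2D$.

\begin{definition}[regularity]
A B\'ezier simplex $b$ of degree $D$ is \emph{$\kappa$-regular} if $M-1\le N\le M^\kappa$, $|b(c)|\le M^\kappa$, and
\[
    |\nabla^jb(c)|\le\kappa\quad(1\le j\le D),\qquad |\nabla b(c)z|\ge|z|/\kappa\quad(z\in H).
\]
\end{definition}

The nonlinear terms need not be small.
The edges of $\Delta$ have length $\sqrt2$, so on this scale all degrees may contribute equally.

The second assumption excludes reparametrizations that preserve the degree.
For a power series $q$, let $[q]$ be the largest norm of a coefficient of order at most $\kappa$.
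Let the \emph{excess} $\exc(q)$ be the largest norm of a coefficient of order between $D+1$ and $\kappa$.

\begin{definition}[rigidity]
For a set $I$ of $D$ indices, define $\iota_I:\R^I\to\cA$ by
\[
    (\iota_Is)_i=s_i\quad(i\in I),\qquad (\iota_Is)_j=\frac{1-\sum_{i\in I}s_i}{M-D}\quad(j\notin I).
\]
We call $q_I=b\circ\iota_I$ a \emph{slice} of $b$.
A power series $\phi:\R^I\to\R^I$ is \emph{admissible} if each $\phi_i$ is $s_i$ times a power series with constant term $1$.
We say that $b$ is \emph{$\kappa$-rigid} if, for every $I$ and every admissible $\phi$,
\begin{equation}\label{rigid}
    [T_D\phi-\id]\le\kappa\,[\phi]^\kappa\exc(q_I\circ\phi).
\end{equation}
\end{definition}

Admissible series form a group under composition.
On $\{\sum_i s_i=1\}$, the slice $q_I$ is the restriction of $b$ to the face spanned by $I$.
Hence $q_I$ determines every control point $\bp_\bd$ with $\bd$ supported in $I$, by a linear map that depends only on $D$.

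\paragraph{Removing the noise.}
If $\varepsilon,\varepsilon'$ are independent $N(0,\Sigma)$ vectors, every nonconstant monomial in $\varepsilon+\sqrt{-1}\,\varepsilon'$ has mean zero.
For each multi-index $\nu$ this gives the classical unbiased estimator \citep{Stefanski1989}
\begin{equation}\label{debias}
    \hat m_\nu=\frac1n\sum_{k=1}^n\E_{\varepsilon'}\big[(x^{(k)}+\sqrt{-1}\,\varepsilon')^\nu\big]
    \qquad\text{of}\qquad m_\nu(b)=\E[b(t)^\nu].
\end{equation}
The algorithm uses the data only through these numbers, for $|\nu|$ at most a constant.

\paragraph{Linear approximation.}
A typical parameter lies within $O(M^{-1/2})$ of $c$, where $b$ is nearly affine.
We treat it as affine, use third moments as in \citep{Anderson2013}, and control the error by the following result.

\begin{theorem}[{Ma, Shi and Steurer \citep[Theorem 1.1]{Ma2016}}]\label{th:mss}
There is a randomized polynomial-time algorithm with the following property.
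Let $o_1,\dots,o_M\in\R^M$ be orthonormal, and let $T$ be a symmetric $3$-tensor such that $T-\sum_io_i^{\otimes3}$, as an $M\times M^2$ matrix, has operator norm at most $\delta$.
Given $T$, with probability at least $0.99$ the algorithm returns a finite set within Hausdorff distance $O(\sqrt\delta)$ of $\{o_1,\dots,o_M\}$.
\end{theorem}

This step centers the data, labels the facets, and gives the orthogonal projection $\Pi$ onto an approximate tangent space $\cX$ (Lemma~\ref{lem:linear}).
We put $\Phi=\Pi\circ b$.

\paragraph{Equations of the facets.}
Near the origin, each $\Phi(F_i)$ is the graph of a function.
The equations of these graphs form an analytic map $g=(g_1,\dots,g_M)$.
For $t$ near $c$ we have
\begin{equation}\label{chart}
    g_i(\Phi(t))=t_i\,h_i(t),\qquad \Gamma\big(g(\Phi(t))\big)=b(t),
\end{equation}
with analytic functions $h_i$ and an analytic map $\Gamma$ (Lemma~\ref{lem:chart}).
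Both $g$ and $\Gamma$ can be computed from moments by linear least squares (Lemma~\ref{lem:facets}).
To do so, we look for a vector field that is close to $t_ia_i$ and satisfies integration by parts without boundary terms.
Such a field is nearly tangent to $F_i$ and is small there.
Repeated differentiation along it turns a linear function into an accurate equation of the facet.
The use of Stokes identities to find a boundary from moments is due to Lasserre and Putinar~\citep{Lasserre2014}.
The repeated differentiation is the zero-derivative principle for slow manifolds \citep{Gear2005}.

\paragraph{Skeleton iteration.}
By \eqref{chart}, it remains to find the factors $h_i$.
Fix an integer $\alpha\ge1$, and put $L=2\alpha+1$.
Given a current estimate $\hat b$, define
\begin{align}
    \hat h_i(t)&=\frac{g_i(\Pi\hat b(t))-g_i(\Pi\hat b(\pi_it))}{t_i},\label{hhat}\\
    \tilde h_i&=\hat h_i+M\,\E\big[(T_Lg_i)(\Phi(t))\big]-M\,\E\big[t_i\,(T_L\hat h_i)(t)\big],\label{htilde}\\
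    \tilde b(t)&=\Gamma\big(t_1\tilde h_1(t),\dots,t_M\tilde h_M(t)\big).\label{btilde}
\end{align}
The first expectation in \eqref{htilde} is a linear combination of moments, and the second is an explicit integral.
For each $I$, consider the admissible polynomials $\psi$ of degree at most $\kappa$ with coefficients in $M^{-\alpha}\mathbb{Z}$ and $[\psi]\le C_1$, where $C_1$ is a large constant.
Among them, choose
\begin{equation}\label{straighten}
    \psi_I\in\operatorname*{argmin}_\psi\ \exc(\tilde b\circ\iota_I\circ\psi),
    \qquad\text{and set}\qquad \hat q_I=T_D(\tilde b\circ\iota_I\circ\psi_I).
\end{equation}
This is a grid search in a dimension that does not depend on $M$.
The next estimate $\hat b^+$ takes each control point $\bp_\bd$ from one $\hat q_I$ such that $I$ contains the support of $\bd$.

The iteration contracts for the following reason.
On a slice, all but $D$ of the coordinates $t_j$ are of size $1/M$, so the errors in their factors $h_j$ are reduced by $M^{-1/2}$ in Euclidean norm.
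The errors in the other $D$ factors only reparametrize the slice, and \eqref{straighten} removes them.

\begin{algorithm}[t]
\caption{Moment fitting of a B\'ezier simplex}\label{alg}
\begin{algorithmic}
\REQUIRE data $x^{(1)},\dots,x^{(n)}$, noise covariance $\Sigma$, integers $M,D,\kappa$
\STATE estimate the moments of bounded order by \eqref{debias}
\STATE center the data and compute the linear approximation (Lemma~\ref{lem:linear})
\STATE approximate $g$ and $\Gamma$ by least squares (Lemma~\ref{lem:facets})
\STATE $\hat b\leftarrow0$
\FOR{$2\alpha$ rounds}
\STATE $\hat b\leftarrow\hat b^+$, defined by \eqref{hhat}--\eqref{straighten}
\ENDFOR
\STATE let $m(\cdot)$ be the vector of moments of order at most $K_0$ (Lemma~\ref{lem:jacobian}), and $J$ the pseudoinverse of $\nabla m(\hat b)$
\FOR{$\lceil\log_2n\rceil$ rounds}
\STATE $\hat b\leftarrow\hat b-J\,(m(\hat b)-\hat m)$
\ENDFOR
\RETURN $\hat b$
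\end{algorithmic}
\end{algorithm}

\section{Moment Fitting and its Convergence Properties}\label{sec:convergence}
The following is the main theorem.
Running time is counted in real arithmetic, with eigendecomposition as a polynomial-time operation.

\begin{theorem}\label{th:main}
For all $D\ge2$ and $\kappa\ge2D$, there are a constant $C$ and a choice of the constants in Algorithm~\ref{alg} such that the following holds.
Let $M\ge C$, let $b$ be a $\kappa$-regular and $\kappa$-rigid B\'ezier simplex of degree $D$, and let $n\ge(M(1+\sigma))^C$.
Given $n$ samples from \eqref{model}, the algorithm runs in time $nM^C$, and with probability at least $0.9$ its output satisfies
\[
    \dist(\hat b,b)\le\frac{(M(1+\sigma))^C}{\sqrt n}.
\]
\end{theorem}

The proof is in the Appendix.
Thus the whole front, with all of its faces, is recovered to accuracy $\epsilon$ from $\mathrm{poly}(M,\sigma)/\epsilon^2$ samples.
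No initial guess is needed, and the noise may be larger than the front itself.
The proof also shows that, within this class, $b$ is determined up to relabeling by its moments of an order that does not depend on $M$.

\paragraph{Remark}
The law of the noise is used only in \eqref{debias}.
The rest of the proof applies whenever the moments of $b(t)$ of bounded order can be estimated to inverse polynomial accuracy.
Pareto optimality is not used either, so the theorem covers Pareto sets as well as fronts.

\section{Examples and Lower Bounds}\label{sec:examples}
We now examine the assumptions of Theorem~\ref{th:main}.
The proofs are again in the Appendix.

\subsection{Rigid simplices}
\begin{theorem}\label{th:rigid}
Let $b$ be a $\kappa$-regular B\'ezier simplex of degree $D\ge2$, and let $0<\rho\le1$.
There is $\kappa'$, depending only on $D,\kappa,\rho$, such that the following holds for $M\ge\kappa'$.
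\begin{enumerate}
\item[(a)] Displace each vertex control point $\bp_{De_i}$ by $\rho\xi_i$, where the $\xi_i$ are independent $N(0,I/N)$ vectors.
With probability at least $1-e^{-M/\kappa'}$, the result is $\kappa'$-regular and $\kappa'$-rigid.
\item[(b)] Suppose that $D=2$, and that some unit vector $\ell$ orthogonal to the range of $\nabla b(c)$ satisfies $\ell\cdot\nabla^2b(c)[z,z]\ge|z|^2/\kappa$ for all $z\in H$.
Then $b$ itself is $\kappa'$-rigid.
\end{enumerate}
\end{theorem}

\paragraph{Facility location.}
Let $f_i(x)=|x-y_i|^2$, where the Gram matrix $R$ of the sites $y_1,\dots,y_M$ has its spectrum between two positive constants.
The Pareto set is the convex hull of the sites, and the front is given by $b_i(t)=R_{ii}-2(Rt)_i+t^\top Rt$.
Let $P$ be the orthogonal projection onto $H$, and apply the map $P+M^{-1/2}(I-P)$ to the data.
The front becomes
\[
    \text{const}-2PRz+(z^\top Rz)\,M^{-1/2}(1,\dots,1).
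\]
This simplex is regular and satisfies the hypothesis of (b), so Theorem~\ref{th:main} applies.
After the map is undone, the error in each objective is at most twice the bound of the theorem.

\subsection{Lower bounds}
We call two B\'ezier simplices \emph{indistinguishable} if the laws of their samples of size $n$ are within total variation distance $1/2$.

\begin{theorem}\label{th:lower}
Let $D\ge2$, $N=M$ and $\Sigma=\sigma^2I$ with $\sigma>0$.
There are $C$ and $\kappa$, depending only on $D$, such that the following holds for $M\ge C$.
\begin{enumerate}
\item[(a)] For $n\ge\sigma^2$, there are indistinguishable $\kappa$-regular simplices $b,b'$ with $\dist(b,b')\ge(\sigma^2/n)^{1/(2D)}/C$.
\item[(b)] For $n\ge\sigma^2M^{2D}$, there are indistinguishable $\kappa$-regular and $\kappa$-rigid simplices $b,b'$ with $\dist(b,b')\ge\sigma M^D/(C\sqrt n)$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}
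\paragraph{Accuracy.}
By Theorem~\ref{th:lower}(a), rigidity cannot be deleted from Theorem~\ref{th:main}, although we do not claim that it is the weakest possible assumption.
By part (b), the rate $n^{-1/2}$ is optimal, and the exponent of $M$ must grow at least linearly with $D$.

\paragraph{Comparison.}
The latent law here differs from that of \citep{Chen2022}, so neither result contains the other.
Theorem~\ref{th:main} allows $N=M-1$, every degree, and coordinates of any rank.
On the other hand, it needs a well-conditioned linear part, and the perturbation in Theorem~\ref{th:rigid}(a) has constant size, whereas \citep{Chen2022} allows an inverse polynomial size.

\paragraph{Computation time.}
The exponent and the threshold on $M$ given by the proof are large.
The theorem describes how the cost grows with the number of objectives.
We have not implemented the algorithm, and we make no claim about it for small $M$, such as $M\le5$ in \citep{Tanaka2021}.

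\section{Conclusion}
We have shown that regular and rigid B\'ezier simplices of any fixed degree can be learned from noisy unlabeled samples at the parametric rate, in time polynomial in the number of objectives.
The algorithm fits the skeleton without any sample from it.
Three questions remain open: the optimal exponent of $M$, the recovery of the set $b(\Delta)$ without rigidity, and the effect of a latent law that is not uniform.

\appendix
\section{Proof}

\subsection{Definitions}
Constants $C$ may change from line to line.
They depend on $D$, $\kappa$, and the degrees and exponents that have been fixed, but not on $M$, $N$ or $b$.
The word ``bounded'' and the symbols $O(\cdot)$ and $\asymp$ refer to such constants.
We always assume that $M$ exceeds such a constant, and we put $\eta=M^{-1/4}$.

\begin{definition}[norms]
We write $\E$ and $\|\cdot\|$ for the expectation and the $L^2$ norm under the uniform law on $\Delta$, and $\E_i$ and $\|\cdot\|_i$ for those on $F_i$.
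Inside these norms, tensors are measured in the Hilbert--Schmidt norm.
\end{definition}

The facet $F_i$ is itself a standard simplex, with barycenter $c_i=\pi_ic$ and $|c_i-c|\le2/M$.
Statements about $\Delta$ therefore apply to it.

\begin{definition}[balls]
Unless a radius is given, a \emph{ball} is a complex Euclidean ball of small constant radius, centered at $c$ in the complexification of $\cA$ and at the origin in a linear space.
An \emph{$\ell_1$-ball} is a set $\{|t-c|_1<r\}$ in the complexification of $\cA$, with $r$ a small constant.
The radii may shrink from line to line.
\end{definition}

Cauchy's estimates and the inverse function theorem for bounded holomorphic maps hold on balls with constants independent of the dimension.
All holomorphic maps below are real at real points.

We often pass from a local Taylor estimate to an estimate on $\Delta$.
Suppose that $|p|\le\Lambda$ on $\Delta$, and that $|p|\le\Lambda(|z|+1/M)^k$ on the part of $\Delta$ in a ball.
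Then the second bound holds on all of $\Delta$ up to a constant, and Lemma~\ref{lem:poly}(a) below gives
\begin{equation}\label{taylor}
    \|p\|\le C\Lambda M^{-k/2}.
\end{equation}

\subsection{Lemmas}
The first three lemmas concern polynomials on the simplex.

\begin{lemma}\label{lem:poly}
Let $p,p'$ be polynomials of degree at most $K$ on $\cA$, with values in Euclidean spaces.
\begin{enumerate}
\item[(a)] $\big\||p|\,|p'|\big\|\le C\|p\|\|p'\|$, and $\big\||z|^k|p|\big\|\le CM^{-k/2}\|p\|$ for fixed $k$.
\item[(b)] $\|p-\E p\|\le CM^{-1}\|\nabla p\|$ and $\|\nabla p\|\le CM\|p\|$.
\item[(c)] $\|p\|_i\le C\|p\|$. Moreover $p=p_0+t_ip_1$, with polynomials of degree at most $K$ such that $\|p_0\|\le C\|p\|_i$ and $\|p_1\|\le CM\|p\|$.
\item[(d)] $|\nabla^jp(c)|\le CM^{j+K/4}\|p\|$ for all $j\ge0$.
\item[(e)] If a $k$-linear form $B$ on $H$ satisfies $|B[a_{i_1},\dots,a_{i_k}]|\le1$ for all indices, then $\|B[z,\dots,z]\|\le CM^{-k/2}$.
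\end{enumerate}
\end{lemma}

\begin{proof}
Under a log-concave law, the $L^q$ norm of a vector-valued polynomial of degree $K$ is at most $C(K,q)$ times its $L^2$ norm \citep{Carbery2001}.
Together with H\"older's inequality and $\E|z|^2\le1/M$, this gives (a).
The first inequality of (b) is the Poincar\'e inequality for the simplex \citep{Barthe2009}.

Let $y_1,\dots,y_M$ be independent standard exponential variables, with sum $S$.
Then $t=y/S$ is uniform on $\Delta$ and independent of $S$.
Let $\bar p$ be the homogeneous polynomial of degree $K$ that equals $p$ on $\cA$.
Then $\|\bar p(y)\|_{L^2}=\|S^K\|_{L^2}\|p\|\asymp M^K\|p\|$.
Expand $\bar p=\sum_{|\nu|\le K}\beta_\nu\prod_i\mathcal L_{\nu_i}(y_i)$ in the orthonormal Laguerre polynomials.

In one variable, all norms on polynomials of degree at most $K$ are equivalent.
Hence $\E|\partial_i\bar p(y)|^2\le C\sum_{\nu:\nu_i\ge1}|\beta_\nu|^2$.
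Each $\nu$ has at most $K$ nonzero entries, so summing over $i$ gives $\|\nabla\bar p(y)\|_{L^2}\le C\|\bar p(y)\|_{L^2}$.
Since $\nabla\bar p$ is homogeneous of degree $K-1$, this completes (b).

Write $\bar p=p_0+y_ip_1$ with $p_0=\bar p|_{y_i=0}$.
By the same equivalence of norms, $p_0(y)$ and $p_1(y)$ have $L^2$ norms at most $C\|\bar p(y)\|_{L^2}$.
They are homogeneous of degrees $K$ and $K-1$, and $\|p_0(y)\|_{L^2}$ is comparable to both $M^K\|p_0\|$ and $M^K\|p\|_i$.
This gives (c).

We have $M^Kp(c)=\bar p(1,\dots,1)$ and $\mathcal L_1(1)=0$.
So only those $\nu$ with no entry equal to $1$ contribute to this value, and there are at most $CM^{K/2}$ of them.
The Cauchy--Schwarz inequality gives (d) for $j=0$.
For $j\ge1$, apply this to $\nabla^jp$ and use (b).

Finally, $Sz=\sum_i(y_i-1)a_i$.
In the expansion of $\E\,B[Sz,\dots,Sz]^2$, only the $O(M^k)$ terms in which every index is repeated survive.
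Dividing by $\E S^{2k}\ge M^{2k}$ gives (e).
\end{proof}

For a vector field $W:\cA\to H$ and functions $\zeta,\psi$, the divergence theorem reads
\begin{equation}\label{stokes}
    \E[W\cdot\nabla\psi+\zeta\psi]=\E[(\zeta-\dv W)\psi]-(M-1)\sum_j\E_j[W_j\psi].
\end{equation}
The next lemma isolates one facet in this formula.

\begin{lemma}\label{lem:boundary}
Let $W:\cA\to H$ and $\zeta:\cA\to\R$ be polynomials of degree at most $K$, and fix $i$.
There is a polynomial $\psi$ of degree at most $2K+2$ such that
\[
    \|\psi\|\le C\|W_i\|_i,\qquad \E[W\cdot\nabla\psi+\zeta\psi]=-(M-1)\|W_i\|_i^2 .
\]
\end{lemma}

\begin{proof}
Let $p$ be the homogeneous polynomial of degree $K$ in $(t_j)_{j\ne i}$ that equals $W_i$ on $F_i$.
Let $\vartheta$ be the orthogonal polynomial of degree $K+2$ for the weight $(1-r)^{K+M-3}$ on $[0,1]$, normalized by $\vartheta(0)=1$.
Put $\psi=\vartheta(t_i)p$.

Write $t=re_i+(1-r)\omega$ with $\omega\in F_i$, so that $\psi=\vartheta(r)(1-r)^KW_i(\omega)$.
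On $\Delta$, and on $F_j$ for $j\neq i$, the variables $r$ and $\omega$ are independent.
The density of $r$ is proportional to $(1-r)^{M-2}$ on $\Delta$ and to $(1-r)^{M-3}$ on $F_j$.
Integrating in $r$ first, we see that every term on the right of \eqref{stokes} vanishes, except the one with $j=i$.
This proves the identity.

Also $\|\psi\|^2\le\E[\vartheta(t_i)^2]\,\|W_i\|_i^2$.
As $M\to\infty$, the polynomial $y\mapsto\vartheta(y/M)$ converges to $\mathcal L_{K+2}$, because the moments of the rescaled weight converge to those of $e^{-y}$.
The moments of $Mt_i$ are bounded, so $\E[\vartheta(t_i)^2]$ is bounded.
\end{proof}

\begin{lemma}\label{lem:change}
Let $\Phi$ be a polynomial map of bounded degree from $\cA$ to a Euclidean space $\cX$ of the same dimension.
Suppose that its derivatives at $c$ and $\nabla\Phi(c)^{-1}$ are bounded, and that $|\Phi(c)|\le C/M$.
\begin{enumerate}
\item[(a)] Every polynomial $f$ on $\cX$ of degree at most $K$ satisfies
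\[
    \|(\nabla f)\circ\Phi\|\le CM\|f\circ\Phi\|,\qquad |\nabla^jf(0)|\le CM^{j+K/4}\|f\circ\Phi\|\quad(j\ge0).
\]
\item[(b)] For all $K,k$ there is $K'$ such that, for every polynomial $\psi$ on $\cA$ of degree at most $K$, some polynomial $f$ on $\cX$ of degree at most $K'$ satisfies $\|f\circ\Phi-\psi\|\le CM^{-k}\|\psi\|$.
\end{enumerate}
The polynomials may be vector-valued.
\end{lemma}

\begin{proof}
On $\Delta$ we have $|\nabla\Phi(t)-\nabla\Phi(c)|\le C|z|$.
By the chain rule and Lemma~\ref{lem:poly}(a),
\[
    \|(\nabla f)\circ\Phi\|\le C\|\nabla(f\circ\Phi)\|+CM^{-1/2}\|(\nabla f)\circ\Phi\|.
\]
We absorb the last term and use Lemma~\ref{lem:poly}(b) to get the first inequality.
Let $\Phi_1(t)=\nabla\Phi(c)z$, so that $\|\Phi_1-\Phi\|\le C/M$.
In the finite expansion
\[
    f\circ\Phi_1=\sum_j\frac1{j!}\,\big((\nabla^jf)\circ\Phi\big)[\Phi_1-\Phi,\dots,\Phi_1-\Phi],
\]
the $j$-th term has norm at most $CM^jM^{-j}\|f\circ\Phi\|$.
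Since $f\circ\Phi_1$ has degree at most $K$, Lemma~\ref{lem:poly}(d) gives the second inequality.

For (b), let $\Psi$ be the Taylor polynomial of order $2k+1$ of the local inverse of $\Phi$.
By \eqref{taylor}, $\|\Psi\circ\Phi-\id\|\le CM^{-k-1}$.
Take $f=\psi\circ\Psi$, expand $\psi(\Psi(\Phi(t)))$ around $t$, and use Lemma~\ref{lem:poly}(a),(b).
\end{proof}

From now on $b$ is $\kappa$-regular, and $A=\nabla b(c)$.
We say that a quantity is \emph{computable from moments} if there is a constant $C$ such that it can be computed in time $M^C$ from the moments $m_\nu(b)$ with $|\nu|\le C$, each given with an arbitrary error of at most $M^{-C}$.

\begin{lemma}\label{lem:linear}
The following are computable from moments, with probability at least $0.99$: a vector $\mu$ with $|\mu-\E b|\le M^{-2}$, a subspace $\cX\subset\R^N$ of dimension $M-1$ with orthogonal projection $\Pi$, and vectors $u_i,v_i\in\cX$.
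The map $\Pi A:H\to\cX$ has a bounded inverse, and after a relabeling of the vertices,
\[
    |A^\top u_i-a_i|\le C\eta,\qquad |v_i-\Pi Aa_i|\le C\eta\qquad(1\le i\le M).
\]
\end{lemma}

\begin{proof}
Take for $\mu$ the given first moments.
Put $\lambda=\sqrt{M(M+1)}$ and $Y=\lambda z$.
The Dirichlet moment formula shows that $Y$ has identity covariance on $H$, and that $\E Y^{\otimes3}=\frac{2\lambda}{M+2}\sum_ia_i^{\otimes3}$.

Write $\lambda(b-\E b)=AY+R$.
Then $R$ is centered and $|\nabla R|\le CM|z|$.
By Lemma~\ref{lem:poly}(b), $\|u\cdot R\|\le CM^{-1/2}$ for unit vectors $u$.
Hence the covariance of $\lambda b$, and also its estimate $S$, equal $AA^\top+O(M^{-1/2})$ in operator norm.
Let $\cX$ be spanned by the top $M-1$ eigenvectors of $S$, and put $B=(S|_\cX)^{-1/2}\Pi$.
The eigenvalues of $S|_\cX$ are $\asymp1$, and $(BA)(BA)^\top=I+O(M^{-1/2})$.
Thus $BA=Q+O(M^{-1/2})$ for an isometry $Q:H\to\cX$, and $\Pi A$ has a bounded inverse.

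Put $Z=\lambda B(b-\E b)=QY+R'$.
Again $R'$ is centered, $|\nabla R'|\le CM(|z|+M^{-1/2})$, and $\|u\cdot R'\|\le CM^{-1/2}$ for unit $u$.
Let $\Theta$ be a symmetric matrix of Hilbert--Schmidt norm $1$.
Then $\|\Theta R'\|\le CM^{-1/2}$ and $\|\Theta Z\|\le C$.
The gradient of $Z^\top\Theta Z-(QY)^\top\Theta QY$ is $2(\nabla R')^\top\Theta Z+2\lambda Q^\top\Theta R'$, which has norm at most $CM^{1/2}$.
So this difference has standard deviation $O(M^{-1/2})$.
In the same way, $Z^\top\Theta Z$ has bounded standard deviation.
As $Z$ and $Y$ are centered, it follows that
\[
    \E\big[(u\cdot Z)\,Z^\top\Theta Z\big]=\E\big[(u\cdot QY)\,(QY)^\top\Theta QY\big]+O(M^{-1/2}).
\]
We therefore know $\sum_i(Qa_i)^{\otimes3}$ up to $O(M^{-1/2})$ in the norm of Theorem~\ref{th:mss}.

Adjoin a new unit vector $e_0$ orthogonal to $\cX$.
The vectors $o_i=Qa_i+M^{-1/2}e_0$ are orthonormal, and for $u\in\cX$ and $r\in\R$,
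\[
    \sum_i\big(o_i\cdot(u+re_0)\big)^3=\sum_i(Qa_i\cdot u)^3+M^{-1/2}(3r|u|^2+r^3).
\]
The last term is known, so Theorem~\ref{th:mss} applies with $\delta=CM^{-1/2}$.
A maximal $1$-separated subset of its output has exactly one point within $C\eta$ of each $o_i$.
Let $\hat o_i$ be the projection of that point onto $\cX$.
Then $u_i=B^\top\hat o_i$ and $v_i=(S|_\cX)^{1/2}\hat o_i$ have the required properties.
\end{proof}

We fix the output of Lemma~\ref{lem:linear} and replace $b$ by $b-\mu$.
This multiplies the errors of the moments by at most $M^C$, and does not affect regularity or rigidity.
Now $|\E b|\le M^{-2}$, $|b(c)|\le C/M$, and $|b|\le C$ on $\Delta$.
Each control point is determined by a face with $D$ vertices, so $\|b\|_\cp\le C$.
Lemma~\ref{lem:change} applies to $\Phi=\Pi\circ b$.
We have $|u_i|\asymp1$, and we let $\Pi_i$ be the orthogonal projection onto $\cX_i=\cX\cap u_i^\perp$.

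\begin{lemma}\label{lem:chart}
There are bounded holomorphic maps $G$, $\gamma_i$, $g$, $h_i$, $\Gamma$ on balls such that
\[
    G\circ\Phi=b,\qquad g_i(x)=u_i\cdot x-\gamma_i(\Pi_ix),\qquad h_i(c)=1+O(\eta),
\]
and \eqref{chart} holds.
Lemma~\ref{lem:change} also applies to the map $\Pi_i\Phi:F_i\to\cX_i$.
\end{lemma}

\begin{proof}
Take $G=b\circ\Phi^{-1}$.
For $z\in H$, Lemma~\ref{lem:linear} gives
\begin{equation}\label{normal}
    u_i\cdot\nabla\Phi(c_i)z=z_i+O(\eta|z|).
\end{equation}
Hence $\Pi_i\nabla\Phi(c_i)$ has a bounded inverse as a map from $\{z\in H:z_i=0\}$ to $\cX_i$, which proves the last statement.
By the inverse function theorem, there is a bounded holomorphic $\gamma_i$ such that $u_i\cdot\Phi=\gamma_i(\Pi_i\Phi)$ on $\{t_i=0\}$ near $c_i$.
Then $g_i\circ\Phi$ vanishes on $\{t_i=0\}$, so $h_i=(g_i\circ\Phi)/t_i$ is holomorphic and bounded on a smaller ball.

Differentiate $g_i\circ\Phi=t_ih_i$ at $c_i$ in the direction $\nabla\Phi(c_i)^{-1}u_i$.
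By \eqref{normal}, this gives $|u_i|^2=h_i(c_i)(|u_i|^2+O(\eta))$, and so $h_i(c)=1+O(\eta)$.

Since $|g(\Phi(t))|\le C|t|$, the vector $g$ is bounded on a ball, and $|g(0)|\le CM^{-1/2}$.
Moreover,
\[
    \nabla(g\circ\Phi)(c)z=\big(h_i(c)z_i+M^{-1}\nabla h_i(c)\cdot z\big)_{i}=z+O(\eta|z|).
\]
Let $P$ be the orthogonal projection of $\R^M$ onto $H$.
It follows that $Pg$ has a bounded local inverse, and we take $\Gamma=G\circ(Pg)^{-1}\circ P$.
\end{proof}

The next lemma extracts the facets from the moments. It does not use rigidity.

\begin{lemma}\label{lem:facets}
For every fixed $k$, the following are computable from moments: the coefficients of $T_kg$, within $M^{-k}$; and polynomials of bounded degree that approximate $g$ and $\Gamma$ within $M^{-k}$ on the balls of radius $M^{-1/5}$.
\end{lemma}

\begin{proof}
Fix a large integer $K$.
A function on $\cX$ that appears inside $\E$, $\|\cdot\|$ or $\|\cdot\|_i$ is understood to be composed with $\Phi$.
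We assume exact moments until Step 5.

\emph{Step 1: the surface.}
Let $\hat G$ minimize $\|b-\hat G\|$ among polynomials of degree at most $K$ on $\cX$.
By \eqref{taylor}, $\|b-T_KG\|\le CM^{-K/2}$.
Hence $\|\hat G-T_KG\|\le CM^{-K/2}$, and Lemma~\ref{lem:change}(a) gives
\begin{equation}\label{Gjet}
    |\nabla^j(\hat G-G)(0)|\le CM^{j-K/4}\qquad(j\le K).
\end{equation}

\emph{Step 2: a vector field tangent to $F_i$.}
Fix $i$ and put $\ell(x)=1/M+u_i\cdot x$.
The function $\ell\circ\Phi-t_i$ has mean $O(M^{-2})$ and gradient $O(\eta+|z|)$, so $\|\ell-t_i\|\le C\eta/M$.
Over polynomials $V:\cX\to\cX$ and $\zeta:\cX\to\R$ of degree at most $K_1$, minimize
\begin{equation}\label{ls1}
    (M/\eta)^2\|V-\ell v_i\|^2+\|\zeta\|^2+M^{2K}\sup_{\deg f\le K_2,\ \|f\|\le1}\big(\E[V\cdot\nabla f+\zeta f]\big)^2 .
\end{equation}
The degrees $K_1$ and $K_2$ are chosen below, in this order.

The field $W^*=t_i(e_i-t)$ is tangent to every facet and has divergence $\zeta^*=1-Mt_i$.
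So the right side of \eqref{stokes} vanishes for $(W^*,\zeta^*)$.
Also $\|\zeta^*\|\le1$ and $\|(\nabla\Phi)W^*-\ell v_i\|\le C\eta/M$.
By Lemma~\ref{lem:change}(b), we can choose $K_1$ so that $(\nabla\Phi)W^*$ and $\zeta^*$ are within $CM^{-K-1}$ of polynomials of degree at most $K_1$ on $\cX$.
By Lemma~\ref{lem:change}(a), the minimum of \eqref{ls1} is then bounded, for any fixed $K_2$.
A minimizer therefore satisfies
\begin{equation}\label{Vbounds}
    \|V-\ell v_i\|\le C\eta/M,\qquad\|\zeta\|\le C,\qquad |\E[V\cdot\nabla f+\zeta f]|\le CM^{-K}\|f\|\quad(\deg f\le K_2).
\end{equation}

For the analysis, we pull $V$ back to $\Delta$.
Let $W$ be the product of $T_{2K}\big((\nabla\Phi)^{-1}\big)$ and $V\circ\Phi$.
This is a polynomial vector field whose degree does not depend on $K_2$.
Since $\|V\|\le C/M$, we have
\begin{equation}\label{Wbounds}
    \|(\nabla\Phi)W-V\|\le CM^{-K-1},\qquad \|W-t_ia_i\|\le C\eta/M .
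\end{equation}
Let $\psi$ be given by Lemma~\ref{lem:boundary} for $W$ and $\zeta\circ\Phi$.
By Lemma~\ref{lem:change}(b), we can choose $K_2$ so that $\|f-\psi\|\le CM^{-K}\|\psi\|$ for some $f$ of degree at most $K_2$.
Then \eqref{Vbounds}, \eqref{Wbounds} and the gradient bounds of Lemmas~\ref{lem:poly} and~\ref{lem:change} give
\[
    (M-1)\|W_i\|_i^2=|\E[W\cdot\nabla\psi+\zeta\psi]|\le CM^{-K}\|\psi\|\le CM^{-K}\|W_i\|_i .
\]
By Lemma~\ref{lem:poly}(c), we can write $W_i=p_0+t_ip_1$ with $\|p_0\|\le CM^{-K-1}$.
Replace $W$ by $W-\frac{M}{M-1}p_0a_i$.
Now $W$ is exactly tangent to $F_i$, and \eqref{Wbounds} still holds.

\emph{Step 3: an equation of $F_i$.}
Compute the polynomial $\tau=(V\cdot\nabla)^{4K}\ell$, and let $\tau'=(W\cdot\nabla)^{4K}(\ell\circ\Phi)$.
The operators $V\cdot\nabla$ and $W\cdot\nabla$ are bounded for $\|\cdot\|$ on polynomials of bounded degree, because $\|V\|,\|W\|\le C/M$.
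By \eqref{Wbounds}, for $f$ of bounded degree,
\[
    \|V\cdot\nabla f-W\cdot\nabla(f\circ\Phi)\|\le CM^{-K}\|f\| .
\]
Since $\|\ell\|\le C/M$, induction on the number of derivatives gives $\|\tau-\tau'\|\le CM^{-K-1}$.

As $W$ is tangent to $F_i$, the operator $W\cdot\nabla$ acts on restrictions to $F_i$.
By \eqref{Wbounds} and Lemma~\ref{lem:poly}(c), $\|W\|_i\le C\eta/M$.
Thus each application of $W\cdot\nabla$ multiplies $\|\cdot\|_i$ by at most $C\eta$, and $\|\tau'\|_i\le C\eta^{4K}/M=CM^{-K-1}$.
On $\Delta$, the identity $t_ia_i\cdot\nabla t_i=(1-1/M)t_i$ and \eqref{Wbounds} give $\|\tau'-t_i\|\le C\eta/M$.
Both bounds pass to $\tau$.
Applying Lemma~\ref{lem:poly}(c) to $\tau\circ\Phi-t_i$, we obtain polynomials $\rho_0,\rho_1$ with
\begin{equation}\label{tau}
    \tau\circ\Phi=t_i(1+\rho_1)+\rho_0,\qquad\|\rho_1\|\le C\eta,\qquad\|\rho_0\|\le CM^{-K-1}.
\end{equation}

\emph{Step 4: the graph of $F_i$.}
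Over polynomials $\hat\gamma$ of degree at most $K$ on $\cX_i$ and $Q$ of degree at most $K_3$ on $\cX$, minimize
\begin{equation}\label{ls2}
    M^K\big\|u_i\cdot x-\hat\gamma(\Pi_ix)-\tau(x)Q(x)\big\|^2+M^{-2}\|Q\|^2 .
\end{equation}
To bound the minimum, let $p=u_i\cdot\Phi-(T_K\gamma_i)(\Pi_i\Phi)$.
Then $\|p\|\le C$, and $\|p\|_i\le CM^{-K/2}$ by \eqref{taylor} on $F_i$.
Write $p=p_0+t_ip_1$ as in Lemma~\ref{lem:poly}(c), and put $Q^*=p_1\sum_{j<4K}(-\rho_1)^j$.
Then $\|Q^*\|\le CM$, and by \eqref{tau},
\[
    p-(\tau\circ\Phi)Q^*=p_0+t_ip_1\rho_1^{4K}-\rho_0Q^*
\]
has norm at most $CM^{-K/2}$.
We approximate $Q^*$ by Lemma~\ref{lem:change}(b), which fixes $K_3$, and conclude that the minimum of \eqref{ls2} is bounded.

For a minimizer, the residual has norm at most $CM^{-K/2}$, and $\|Q\|\le CM$.
We restrict to $F_i$ by Lemma~\ref{lem:poly}(c).
There $\|\tau Q\|_i\le CM^{-K}$, so $\|(\hat\gamma-T_K\gamma_i)\circ\Pi_i\|_i\le CM^{-K/2}$.
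Lemma~\ref{lem:change}(a) on $F_i$ gives
\begin{equation}\label{gjet}
    |\nabla^j(\hat\gamma-\gamma_i)(0)|\le CM^{j-K/4}\qquad(j\le K).
\end{equation}

\emph{Step 5: computation.}
By Lemma~\ref{lem:change}(a), the Gram matrix of the monomials of bounded degree on $\cX$ has an inverse of norm at most $M^C$.
The supremum in \eqref{ls1} is a quadratic form in $(V,\zeta)$ given by this inverse.
Thus the three objectives are quadratic functions of polynomially many coefficients, and the eigenvalues of their Hessians lie between $M^{-C}$ and $M^C$.
If the moments have a small enough inverse polynomial error, the computed solutions still satisfy the upper bounds on the objectives that we found.
Nothing else about them was used.

Since $K$ is arbitrary, \eqref{Gjet} and \eqref{gjet} give the Taylor coefficients of $G$ and $g$, to any fixed order, with any fixed inverse polynomial accuracy.
Inverting and composing power series gives the same for $\Gamma$ at the point $Pg(0)=O(M^{-1/2})$.
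Truncation at order $j$ costs $CM^{-j/5}$ on the balls of radius $M^{-1/5}$, and the lemma follows.
\end{proof}

For the last two lemmas, $b$ is also $\kappa$-rigid.

\begin{lemma}\label{lem:contraction}
Fix $\alpha$, and let $C_1$ be large enough.
Let $\hat b$ be a B\'ezier simplex of degree $D$, put $\epsilon=\|\hat b-b\|_\cp$, and suppose that $\hat b=0$ or $\epsilon\le\eta$.
Then
\[
    \|\hat b^+-b\|_\cp\le C\delta,\qquad\text{where }\ \delta=M^{-1/2}\epsilon+M^{-\alpha}.
\]
The same holds when $g$ and $\Gamma$ are replaced by the approximations of Lemma~\ref{lem:facets} with $k$ large, and then $\hat b^+$ is computable from moments.
\end{lemma}

\begin{proof}
In both cases $\epsilon\le C$.
On an $\ell_1$-ball we have $|\hat b-b|\le C\epsilon$, and both $\Pi\hat b$ and $\Phi$ take values in a ball on which $g$ is Lipschitz.
Hence $g_i\circ\Pi\hat b-g_i\circ\Phi=O(\epsilon)$ there.
Since $g_i\circ\Phi\circ\pi_i=0$, the function $\hat h_i-h_i$ is a difference quotient of this function in the direction $a_i$, and $|a_i|_1\le2$.
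By Cauchy's estimates, $|\hat h_i-h_i|\le C\epsilon$ on a smaller $\ell_1$-ball.
Its derivatives at $c$ of bounded order in the directions $a_j$ are also $O(\epsilon)$.

\emph{The constant term.}
By \eqref{chart} and \eqref{taylor}, $\|(T_Lg_i)\circ\Phi-t_iT_Lh_i\|\le CM^{-(L+1)/2}=CM^{-\alpha-1}$.
So the constant added in \eqref{htilde} equals
\[
    \E\big[Mt_i\,T_L(h_i-\hat h_i)\big]+O(M^{-\alpha})=(h_i-\hat h_i)(c)+O(\delta).
\]
Here we used $\E[Mt_i]=1$, $\|Mt_i\|\le\sqrt2$, and Lemma~\ref{lem:poly}(e) for the terms of positive order.
Fix $I$, write $\iota=\iota_I$ and $t^0=\iota(0)$, and put $\epsilon'=\epsilon+M^{-\alpha}$.
As $|t^0-c|_1=2D/M$, we obtain for every $i$
\begin{equation}\label{hclose}
    |\tilde h_i(t^0)-h_i(t^0)|\le C\delta,\qquad |\tilde h_i-h_i|\le C\epsilon'\ \text{ on an $\ell_1$-ball}.
\end{equation}

\emph{The slice.}
On a ball in $\mathbb C^I$, define maps $S$ and $\tilde S$ by
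\[
    S_i(s)=s_ih_i(\iota s),\qquad \tilde S_i(s)=s_i\big(\tilde h_i(\iota s)-\tilde h_i(t^0)+h_i(t^0)\big)\qquad(i\in I).
\]
They have the same derivative at the origin, which is within $O(\eta)$ of the identity, and $|\tilde S-S|\le C\epsilon'|s|^2$.
Thus $\phi=S^{-1}\circ\tilde S$ is defined on a ball, is tangent to the identity, and satisfies $|\phi-\id|\le C\epsilon'$.
It is admissible, because $\phi_i\cdot(h_i\circ\iota\circ\phi)=\tilde S_i$ is divisible by $s_i$.

Compare the vector $(t_j\tilde h_j(t))_j$ at $t=\iota s$ with the vector $(t_jh_j(t))_j$ at $t=\iota\phi(s)$.
For $j\in I$, the entries differ by $s_j(\tilde h_j(t^0)-h_j(t^0))=O(\delta)$.
For $j\notin I$, the function $t_j\circ\iota$ is affine with coefficients $O(1/M)$, so by \eqref{hclose} the entries differ by $O(\epsilon'/M)$.
The Euclidean distance between the two vectors is therefore $O(\delta+\epsilon'M^{-1/2})=O(\delta)$.
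Applying $\Gamma$ and \eqref{chart}, we get on a ball
\begin{equation}\label{reparam}
    \tilde b\circ\iota=q_I\circ\phi+O(\delta).
\end{equation}

\emph{The reparametrization.}
The quantity $[\phi^{-1}]$ is bounded, and we take $C_1\ge[\phi^{-1}]+1$.
By \eqref{reparam}, a grid point next to $T_\kappa\phi^{-1}$ gives excess $O(\delta)$ in \eqref{straighten}.
So does the minimizer $\psi_I$, and hence $\exc(q_I\circ\phi\circ\psi_I)\le C\delta$.
Rigidity gives $[T_D(\phi\circ\psi_I)-\id]\le C\delta$.
By \eqref{reparam} again, $[\hat q_I-q_I]\le C\delta$, which bounds the errors of the control points.

\emph{Computation.}
The update uses only $T_Lg_i$, $T_L\hat h_i$ and $T_\kappa(\tilde b\circ\iota)$.
For $|t-c|_1\le\eta$, the arguments of $g$ and $\Gamma$ in \eqref{hhat} and \eqref{btilde} have norm at most $C\eta<M^{-1/5}/2$.
We apply Cauchy's estimates at radii comparable to $\eta$.
They show that the approximations of Lemma~\ref{lem:facets}, and the errors of the moments in \eqref{htilde}, change these Taylor polynomials by $O(M^{C'-k})$, where $C'$ does not depend on $k$.
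For large $k$ this is absorbed in $\delta$.
All remaining operations are on polynomials of bounded degree, and the numbers of sets $I$ and of grid points are polynomial in $M$.
\end{proof}

Lemma~\ref{lem:contraction} reaches any fixed inverse polynomial accuracy.
The rate $n^{-1/2}$ comes from the following linearized version of the argument.

\begin{lemma}\label{lem:jacobian}
There are constants $K_0,C_0$ such that the vector $m$ of moments of order at most $K_0$ satisfies $|\nabla m(b)\,\dot b|\ge M^{-C_0}\|\dot b\|_\cp$ for every B\'ezier simplex $\dot b$ of degree $D$.
\end{lemma}

\begin{proof}
Let $K$ be a large integer, depending only on $D$ and $\kappa$, and put $\theta=M^{(D-K)/2}$.
Suppose that $\|\dot b\|_\cp=1$ and $|\nabla m(b)\dot b|<M^{-C_0}$.
The test polynomials $f$ used below have degree at most $C$ and, by Lemma~\ref{lem:change}(a), coefficients at most $M^C$, where $C$ depends on $K$.
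So we can choose $K_0$ and $C_0$ such that all of them satisfy
\begin{equation}\label{small}
    \big|\E[\nabla f(b)\cdot\dot b]\big|\le\theta .
\end{equation}

Split $\dot b$ by putting $w=(\nabla\Phi)^{-1}\Pi\dot b$ and $v=\dot b-(\nabla b)w$, so that $\Pi v=0$.
Both $w$ and $v$ are holomorphic.
They are bounded by $C$ on an $\ell_1$-ball and by $CM^{D/2}$ on a ball.
Let $\bar w=T_Kw$ and $\bar v=T_Kv$.
By \eqref{taylor},
\begin{equation}\label{split}
    \E[\nabla f(b)\cdot\dot b]=\E[\bar w\cdot\nabla(f\circ b)]+\E[\nabla f(b)\cdot\bar v]+O\big(\theta\|\nabla f(b)\|\big).
\end{equation}

\emph{The surface and the facets hardly move.}
Let $\psi$ be a polynomial on $\cA$ of degree at most $2K+2$ with $\|\psi\|=1$.
By Lemma~\ref{lem:change}(b), there is a polynomial $f$ in $\Pi x$ with $\|f\circ b-\psi\|\le CM^{-K}$.
For this $f$, the middle term of \eqref{split} vanishes, and \eqref{small} gives $|\E[\bar w\cdot\nabla\psi]|\le CM\theta$.
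We take $\psi$ proportional first to the polynomial of Lemma~\ref{lem:boundary} and then to $t_j$, and obtain
\begin{equation}\label{wsmall}
    \|\bar w_j\|_j\le C\theta,\qquad|\E\bar w_j|\le C\theta\qquad(1\le j\le M).
\end{equation}
If $\bar v\ne0$, choose a polynomial $p$ on $\cX$ such that $p\circ\Phi$ is within $1/2$ of $\bar v/\|\bar v\|$, and take
\[
    f(x)=\big(x-(T_KG)(\Pi x)\big)\cdot p(\Pi x).
\]
Then $\|f\circ b\|\le CM^{-K/2}$, $\|\nabla f(b)\|\le CM$, and $\nabla f(b)\cdot\bar v=(p\circ\Phi)\cdot\bar v$.
So \eqref{split} gives $\|\bar v\|\le CM\theta$.

Apply Lemma~\ref{lem:poly}(d) to $\bar v$ on $\Delta$ and to $\bar w_j$ on $F_j$, and add the Taylor remainders.
On the ball of radius $4D/M$, this bounds $v$ and $w_j\circ\pi_j$ by $CM^{1+D/2-K/4}$.
By Cauchy's estimates, we can fix $K$ so large that their derivatives of order at most $\kappa+D+3$, at $c$ and at every $\iota_I(0)$, are $O(M^{-2})$.
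We also require $K\ge D+4$.

\emph{The constant term.}
Write $w_j=w_j\circ\pi_j+t_j\omega_j$.
The difference quotient $\omega_j$ is bounded by $C$ on an $\ell_1$-ball and by $CM^{D/2}$ on a ball.
By \eqref{taylor},
\[
    \big\|\bar w_j-T_{D+3}(w_j\circ\pi_j)-t_jT_{D+3}\,\omega_j\big\|\le CM^{-2}.
\]
Together with \eqref{wsmall}, this gives $|\E[Mt_j\,T_{D+3}\,\omega_j]|\le C/M$.
By Lemma~\ref{lem:poly}(e), $|\omega_j(c)|\le CM^{-1/2}$.

\emph{The slice.}
Fix $I$, write $\iota=\iota_I$, and put $\chi_i(s)=s_i\big(\omega_i(\iota s)-\omega_i(\iota(0))\big)$ for $i\in I$.
In the norm $[\,\cdot\,]$, the $j$-th coordinate of $w\circ\iota-(\nabla\iota)\chi$ is $O(M^{-1/2})$ for $j\in I$ and $O(1/M)$ for $j\notin I$.
Since $[v\circ\iota]=O(M^{-2})$, it follows that
\[
    \big[\dot b\circ\iota-(\nabla q_I)\chi\big]\le CM^{-1/2}.
\]
As $\dot b\circ\iota$ has degree at most $D$, we get $\exc((\nabla q_I)\chi)\le CM^{-1/2}$.
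Apply \eqref{rigid} to the admissible series $\id+\lambda\chi$, divide by $\lambda>0$, and let $\lambda\to0$.
This gives $[T_D\chi]\le CM^{-1/2}$, and hence $[\dot b\circ\iota]\le CM^{-1/2}$.
Since $I$ is arbitrary, $\|\dot b\|_\cp\le CM^{-1/2}$, a contradiction.
\end{proof}

\subsection{Theorems}
We first prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each summand of \eqref{debias} with bounded $|\nu|$ has variance at most $(M(1+\sigma))^C$, and there are at most $M^C$ such $\nu$.
By Chebyshev's inequality, with probability at least $0.99$ all the estimated moments have error at most $(M(1+\sigma))^C/\sqrt n$.
For $n$ as in the theorem, this is below any required power $M^{-C}$.
We work on this event and on the event of Lemma~\ref{lem:linear}.

Identify a B\'ezier simplex with the vector of all coordinates of its control points.
The Euclidean norm of this vector lies between $\|\cdot\|_\cp$ and $M^{D/2}\|\cdot\|_\cp$.
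The map $m$ of Lemma~\ref{lem:jacobian} is a polynomial of bounded degree in this vector, and can be evaluated in time $M^C$.
By that lemma, there is $C_2$ such that the smallest singular value of $\nabla m(b)$ is at least $M^{-C_2}$, and $|\nabla^2m|\le M^{C_2}$ within distance $1$ of $b$.
Put $r=M^{-2C_2}/10$, and fix an integer $\alpha\ge2C_2+D$.
This fixes $C_1$ and $k$ in Lemma~\ref{lem:contraction}, then the order and accuracy of the moments, and finally the lower bound on $M$.

Start from $\hat b=0$.
By Lemma~\ref{lem:contraction}, the error is at most $CM^{-1/2}\le\eta$ after one round, and at most $CM^{-\alpha}$ after $2\alpha$ rounds.
The result $b_0$ therefore satisfies $|b_0-b|\le r$.
The pseudoinverse $J$ of $\nabla m(b_0)$ is a left inverse, and $|J|\le2M^{C_2}$.
The iterates $b_j$ of the last loop satisfy
\[
    b_{j+1}-b=J\big(\nabla m(b_0)(b_j-b)-m(b_j)+m(b)\big)+J\big(\hat m-m(b)\big).
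\]
As long as $|b_j-b|\le r$, this gives
\[
    |b_{j+1}-b|\le\tfrac12|b_j-b|+2M^{C_2}|\hat m-m(b)| .
\]
The last term is at most $r/2$, so the iterates stay within $r$ of $b$.
After $\lceil\log_2n\rceil$ rounds, the error is at most $1/n+4M^{C_2}|\hat m-m(b)|$.
Adding back $\mu$ gives the stated bound.
Estimating the moments takes time $nM^C$, and the other steps take time $M^C\log n$.
\end{proof}

Next, we verify rigidity.

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
(a) The displaced simplex is $b'(t)=b(t)+\rho\sum_j\xi_jt_j^D$.
Except with probability $e^{-M/C}$, the matrix $\Xi$ with columns $\xi_j$ has norm at most $4$.
The $k$-th derivative of $\sum_j\xi_jt_j^D$ at $c$ is $\frac{D!}{(D-k)!}M^{k-D}\,\Xi$ applied to the coordinatewise product of its arguments.
It is bounded for all $k$, and it is $O(1/M)$ for $k\le1$.
Hence $b'$ is regular.

Its slices are
\[
    q_I'(s)=q_I(s)+\rho\sum_{i\in I}\xi_is_i^D+\rho\Big(\frac{1-\sum_{i\in I}s_i}{M-D}\Big)^D\sum_{j\notin I}\xi_j .
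\]
Fix $i\in I$.
The coefficients of $q_I$, the vectors $\xi_l$ with $l\in I\setminus\{i\}$, and $\sum_{j\notin I}\xi_j$ span a subspace of bounded dimension that is independent of $\xi_i$.
Except with probability $e^{-M/C}$, the distance from $\xi_i$ to this subspace is at least $1/2$.
By a union bound, this holds for all $I$ and $i$ with the required probability.
Then there is a vector $\ell$ with $|\ell|\le2/\rho$ and $\ell\cdot q_I'(s)=s_i^D$.

For admissible $\phi$, it follows that $\exc(\phi_i^D)\le(2/\rho)\exc(q_I'\circ\phi)$.
Let $\phi_i^{(k)}$ be the homogeneous part of $\phi_i$ of degree $k$.
For $2\le k\le D$, the part of $\phi_i^D$ of degree $D-1+k$ is $Ds_i^{D-1}\phi_i^{(k)}$, plus products that each contain a factor $\phi_i^{(l)}$ with $2\le l<k$.
Induction on $k$ gives $[\phi_i^{(k)}]\le C\rho^{-1}[\phi]^C\exc(q_I'\circ\phi)$.
This is \eqref{rigid} with a larger constant.

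(b) Let $I=\{1,2\}$.
Since $|\iota_I(0)-c|\le4/M$, projecting $\ell$ onto the orthogonal complement of the range of $\nabla q_I(0)$ changes it by $O(1/M)$.
The projected vector $\ell'$ satisfies $\ell'\cdot(q_I(s)-q_I(0))=s^\top Qs$, where $Q$ is a symmetric matrix with eigenvalues $\asymp1$.
Write $\phi_i^{(2)}=s_i(\lambda_{i1}s_1+\lambda_{i2}s_2)$.
The coefficients of $s_1^3$, $s_2^3$, $s_1^2s_2$ and $s_1s_2^2$ in $\frac12\phi^\top Q\phi$ are
\[
    Q_{11}\lambda_{11},\qquad Q_{22}\lambda_{22},\qquad
    Q_{11}\lambda_{12}+Q_{12}\lambda_{21}+Q_{12}\lambda_{11},\qquad
    Q_{12}\lambda_{12}+Q_{22}\lambda_{21}+Q_{12}\lambda_{22}.
\]
Each has absolute value at most $\exc(q_I\circ\phi)$.
The first two bound $\lambda_{11}$ and $\lambda_{22}$, and the last two then bound $Q(\lambda_{12},\lambda_{21})^\top$.
Hence $[T_2\phi-\id]\le C\exc(q_I\circ\phi)$.
\end{proof}

Finally, we prove the lower bounds.

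\begin{proof}[Proof of Theorem~\ref{th:lower}]
For any two maps $f,f':\Delta\to\R^M$, the Kullback--Leibler divergence between their samples is at most $n\|f-f'\|^2/(2\sigma^2)$, which is its value when the parameters are observed.
By Pinsker's inequality, they are indistinguishable if $\|f-f'\|\le\sigma/\sqrt n$.

(a) Let $b(t)=t$, and consider the Lotka--Volterra field
\[
    \chi(t)=\big(t_1(t_2-t_3),\ t_2(t_3-t_1),\ t_3(t_1-t_2),\ 0,\dots,0\big).
\]
It is divergence free and tangent to $\cA$ and to every facet.
Its flow $\varphi_\lambda$ therefore preserves the uniform law, so $\varphi_\lambda$ and $b$ generate the same data.
Let $b'=\sum_{k<D}\frac{\lambda^k}{k!}(\chi\cdot\nabla)^kt$ be the Taylor polynomial of the flow in $\lambda$.
It has degree at most $D$ in $t$, and $|b'-\varphi_\lambda|\le C\lambda^D$ on $\Delta$.
For small $\lambda>0$ it is regular, it fixes every vertex, and $\sup_\Delta|b'-b|\ge\lambda/C$.
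Hence $\dist(b,b')\ge\lambda/C$.
It remains to take for $\lambda$ a small constant multiple of $(\sigma^2/n)^{1/(2D)}$.

(b) Let $0<\epsilon\le1/2$.
Apply the same displacement from Theorem~\ref{th:rigid}(a), with $\rho=1/100$, to the maps $t$ and $t+\epsilon t_1^De_1$.
With positive probability, both results $b,b'$ are regular and rigid, and the vertices of $b$ are at mutual distances at least $1$.
Then $\dist(b,b')=\epsilon$, while $\|b-b'\|=\epsilon\|t_1^D\|\le C\epsilon M^{-D}$.
It remains to take for $\epsilon$ a small constant multiple of $\sigma M^D/\sqrt n$.
\end{proof}

\end{document}
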